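# Combined Adaptive Control that Generates Its Own Finite Excitation for Nowhere-Flat Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combined adaptive controllers make the tracking and gain errors decay exponentially, provided that the closed-loop regressor turns out to be finitely exciting. This work removes that hypothesis by adding a rapidly switching dither proportional to the tracking error. The plants have matched uncertainty and a diagonal control effectiveness of known signs. No nontrivial combination of the states and nonlinearities may be flat, which for analytic nonlinearities only means linear independence. Without disturbances, both errors decay at any prescribed rate, for every bounded piecewise continuous reference and every initial error outside an explicit linear subspace. On that subspace, tracking is perfect. Under a matched disturbance with known bound $\delta$, an additional decaying dither of size $a\ge2\delta$ leaves a residual error $O(\delta/a^{\nu})$ on bounded sets of initial errors. Here $\nu$ is the order to which the regressor degenerates along the reference, which is assumed piecewise smooth if there are several inputs. If the first data window is long enough, and there is one input or $\nu\neq1$, no deterministic controller achieves a smaller exponent.

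## 1. Introduction

Classical model reference adaptive control recovers the ideal gains under persistent excitation, which can be expressed as a richness condition on the reference (Boyd and Sastry, 1986). Adaptation laws with memory need only finite excitation (FE), that is, excitation on one bounded interval (Chowdhary et al., 2013; Roy et al., 2018; Glushchenko and Lastochkin, 2022).

For single-input plants with matched nonlinearities, Patel and Maity (2025) made the convergence rate independent of the excitation level. If the closed-loop regressor is FE by a time $t_q$, their combined tracking and gain error satisfies
$$\|\chi(t)\|\le\alpha\,\mathrm e^{-\kappa(t-t_q)}\|\chi(0)\|,\qquad t>t_q .$$
Three issues remain. First, FE is assumed of signals that the controller itself produces. No bound on $t_q$ is given, and FE can fail even when the tracking error is nonzero (Section 5). Second, the guaranteed rate depends on the unknown control effectiveness. Third, the theorem does not cover disturbances, under which the excitation level matters again.

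One line of work drops the excitation hypothesis and gives up the unexcited parameter directions (Karafyllis et al., 2018; Shen et al., 2024). Another injects a probing signal whose amplitude is regulated by an error (Adetola and Guay, 2006; Cao et al., 2007) or by a covariance (Oveissi and Goel, 2026). For linear plants, Wang et al. (2025) characterize the data needed for gain convergence and generate such data online in discrete time. Wang et al. (2026) treat process noise under a range condition on the data. For analytic regressors in discrete time, random inputs suffice for identification (Musavi et al., 2024).

The present aim is to guarantee excitation in the nonlinear closed loop while keeping a bound proportional to $\|\chi(0)\|$, which a probing signal of fixed size would destroy. Under the plant and regressor conditions in Assumptions 1 and 2, the contributions are as follows.

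1. Without disturbances, the estimate above holds with no FE hypothesis, for any prescribed $\kappa$ and any number of inputs. The time $t_q$ is replaced by $t_*+T$. Here $T>0$ is chosen freely, and $t_*$ is explicit and equals zero whenever the initial tracking error is nonzero. If $t_*=\infty$, tracking is perfect (Theorem 1).
2. Under a matched disturbance with known bound $\delta\le1$, a tuned dither gives exponential decay from time $T$, up to a term $C\delta^{1/(\nu+1)}$. The constant is uniform on bounded sets of initial errors. With several inputs, the reference must be piecewise smooth (Theorem 2).
3. For an admissible initial estimate, no deterministic controller that keeps the origin at rest can begin to converge before $t_*$. For large $T$, the exponent $1/(\nu+1)$ is optimal if $\nu\ne1$. It is also optimal for one input and $\nu=1$ when the input deviation is counted (Theorem 3).

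Error-regulated probing comes from the works cited above, and the identity-coefficient memory term from Patel and Maity. The data sets used below are those of set-membership identification (Fogel, 1979). The use of irregular inputs is related to universal inputs (Sussmann, 1979), to the bracket argument of Norris (1986), and to the rough inputs of Boullé et al. (2026). The main new step is Proposition 2, a lower bound on the excitation level inside the adapting and disturbed loop.

Section 2 gives the definitions and Section 3 states the problem. Section 4 contains the design and the proofs, Section 5 works out examples, and Section 6 concludes.

## 2. Preliminaries

The Euclidean or Frobenius norm is $\|\cdot\|$, the largest absolute entry is $|\cdot|_\infty$, and $s^+=\max\{s,0\}$. Smooth means $C^\infty$. A smooth function is *flat* at a point if it vanishes there together with all its partial derivatives. A piecewise continuous signal has one-sided limits and finitely many discontinuities on each bounded interval. The initial time is $0$.

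**Definition 1.** A bounded measurable signal $\varphi$ is *FE on $[0,t]$* if no vector $c\ne0$ satisfies $c^T\varphi=0$ almost everywhere (a.e.) on $[0,t]$.

**Definition 2.** A bounded measurable signal $v:J\to\mathbb R^m$ is *rough* on an open interval $J$ if no open subinterval carries continuous functions $g_0$ and $g$, with $g$ nowhere zero, such that $g_0+g^Tv=0$ a.e.

Roughness is preserved by adding a continuous signal and by multiplying by a constant invertible matrix.

**Definition 3.** A *dither* is a measurable signal $w:[0,\infty)\to\{-1,1\}^m$ that takes each of its $2^m$ values on a set of positive measure in every interval.

Sets with this property are classical (Rudin, 1983). For an explicit dither, let $\pi_k(t)=-1$ if the fractional part of $2^{k^2}t$ is less than $2^{-k}$, and $\pi_k(t)=1$ otherwise. Put
$$w_i=\prod_{k\ge1,\ k\equiv i\ (\mathrm{mod}\ m)}\pi_k,\qquad i=1,\dots,m. \tag{1}$$
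The equality $\pi_k(t)=-1$ says that the binary digits $k^2+1,\dots,k^2+k$ of $t$ vanish. On a unit interval these events are independent, with probabilities $2^{-k}$. Hence almost every $t$ has only finitely many negative factors. On a dyadic interval, $m$ consecutive factors of sufficiently high index are independent of each other and of all remaining factors. Every sign pattern therefore occurs with positive measure.

The truncated products are piecewise constant and converge to $w$ in $L^1$ on bounded intervals.

## 3. Problem Formulation

Consider the plant and the reference model
$$\dot x=Ax+B\Lambda\big(u+\theta^T\phi(x)+d\big),\qquad \dot x_r=A_rx_r+B_rr, \tag{2}$$
with measured state $x\in\mathbb R^n$ and $u,d,r\in\mathbb R^m$. The matrix $B=[b_1\ \cdots\ b_m]$ and the map $\phi:\mathbb R^n\to\mathbb R^p$ are known. The matrices $A$, $\theta$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ are unknown. Patel and Maity study the case $m=1$, $d=0$.

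**Assumption 1.** The pair $(A,B)$ is controllable, the $\lambda_i$ are nonzero with known signs, and $\phi$ is locally Lipschitz. The disturbance is measurable, with $|d|_\infty\le\delta$ for a known $\delta\ge0$. The matrix $A_r$ is Hurwitz, $B_r$ has rank $m$, and $r$ is bounded and piecewise continuous. There are gains satisfying the matching conditions $A+B\Lambda K_x^T=A_r$ and $B\Lambda K_r^T=B_r$.

It follows that $K_r$ is invertible and $(A_r,B_r)$ is controllable.

**Assumption 2.** The map $\phi$ is smooth, and no nontrivial linear combination of the entries of $x$ and $\phi(x)$ is flat at any point.

For real-analytic $\phi$, this says that these entries are linearly independent functions. If they are dependent, no trajectory is FE. Thus, in the analytic class, Assumption 2 follows from the FE hypothesis that it replaces.

The next condition is used only for the quantitative excitation bounds.

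**Assumption 3.** Either $m=1$, or $r$ is piecewise smooth.

Let $q=n+m+p$ and define
$$\Theta=\begin{bmatrix}K_x\\K_r\\\theta\end{bmatrix}\in\mathbb R^{q\times m},\qquad \omega(x,\rho)=\begin{bmatrix}x\\\rho\\-\phi(x)\end{bmatrix}\in\mathbb R^q .$$
By the matching conditions, the plant is equivalent to
$$\dot x=A_rx+B_r\rho,\qquad u+d=\Theta^T\varphi,\qquad \varphi=\omega(x,\rho), \tag{3}$$
where the second equation defines $\rho$. When $d=0$, the signal $\varphi$ is a constant invertible transformation of the regressor $(x,u,\phi(x))$ used by Patel and Maity.

A gain $\Theta$ is *admissible* if it belongs to a plant that satisfies Assumption 1 with the same known data. Any change of $K_x$ or $\theta$ preserves admissibility. For $m=1$, so does any change of $K_r$ that keeps its sign.

Write $e=x-x_r$, $z_r=(x_r,r)$ and $\omega_r=\omega(z_r)$. For an estimate $\hat\Theta$, let $\tilde\Theta=\hat\Theta-\Theta$. The objective is exponential decay of the combined error $\chi=(e,\tilde\Theta)$. Two quantities describe what can be achieved.

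The first is a time. Put $t_*=0$ if $e(0)\ne0$, and otherwise
$$t_*=\sup\{t\ge0:\ \tilde\Theta(0)^T\omega_r=0\ \text{a.e. on }[0,t]\}. \tag{4}$$
The initial errors with $t_*=\infty$ form a linear subspace $\mathcal N$ of $\{e=0\}$.

The second is an order, defined under Assumption 2. For $c\in\mathbb R^q$, let $f_c=c^T\omega$, and let $c_\rho$ be the block of $c$ that multiplies $\rho$. With $\iota$ a multi-index in the variables $(x,\rho)$, set
$$|c|_{l,t}=\max_{|\iota|\le l}|\partial^\iota f_c(z_r(t))| .$$

**Definition 4.** The *excitation order* $\nu(T)$ is the least $l\ge0$ such that every $c\ne0$ satisfies $|c|_{l,t}>0$ at some continuity point $t\in(0,T)$ of $r$.

For $c\neq0$, the function $f_c$ is nowhere flat. The unit sphere and the closure of the range of $z_r$ are compact, so there is an integer $\bar\nu\ge1$ with
$$\inf\{|c|_{\bar\nu,t}:\ \|c\|=1,\ t\ge0\}>0. \tag{5}$$
Hence $\nu(T)\le\bar\nu<\infty$ for every reference. If $\phi$ is polynomial of degree at most $D\ge1$, one may take $\bar\nu=D$.

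The order $\nu(T)$ is zero exactly when $\omega_r$ is FE on $[0,T]$. It is nonincreasing in $T$, so it equals its minimum $\nu_\infty$ for all large $T$.

## 4. Main Results

Choose a rate $\kappa>0$, a period $T>0$, a dither $w$, a gain $\epsilon>0$ and an amplitude $a\ge0$. By controllability, there are $K_e$ and $P\succ0$ such that $A_e=A_r+B_rK_e$ satisfies
$$A_e^TP+PA_e+2\kappa P\preceq0. \tag{6}$$
Put $\mu(t)=\mathrm e^{-2\kappa(t-T)^+}$ and $L=T+1/\kappa$. Then
$$\int_0^\infty\mu\,dt\le\int_0^\infty\mathrm e^{\kappa(t-T)^+}\mu\,dt=L. \tag{7}$$

### 4.1 Extraction of the Ideal Gains

Introduce the filters $\dot\psi=-\psi+\varphi$ and $\dot y=-y+u$, with zero initial values. They require no derivative of $x$. Indeed, if $x_f$ is the first block of $\psi$ and $B_r^\dagger$ is a left inverse of $B_r$, then (3) shows that the middle block of $\psi$ equals
$$B_r^\dagger\big(x-\mathrm e^{-t}x(0)-x_f-A_rx_f\big).$$

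Define the excitation level and, for each input, the set of gains consistent with the data:
$$\sigma(t)=\lambda_{\min}\Big(\int_0^t\mu\psi\psi^T\Big)^{1/2},\qquad
\mathcal C_i(t)=\Big\{\vartheta\in\mathbb R^q:\int_0^t\mu\,(y_i-\vartheta^T\psi)^2\le\delta^2\int_0^t\mu\Big\}.$$
The function $\sigma$ is nondecreasing. Since $\varphi=\dot\psi+\psi$, we have $\sigma(t)>0$ exactly when $\varphi$ is FE on $[0,t]$.

Each $\mathcal C_i(t)$ is closed and convex and is determined by finitely many integrals. Also, $\mathcal C_i(0)=\mathbb R^q$. Equation (3) gives $|y-\Theta^T\psi|_\infty\le\delta$, so the $i$th column $\Theta_i$ of $\Theta$ lies in $\mathcal C_i(t)$. The triangle inequality and (7) then give
$$\sigma(t)\|\vartheta-\Theta_i\|\le2\delta\sqrt L\qquad\text{for all }\vartheta\in\mathcal C_i(t). \tag{8}$$

### 4.2 Proposed Combined Adaptive Control

The control law is
$$u=\hat\Theta^T\omega_e+hw,\qquad \omega_e=\omega(x,r+K_ee),\qquad h=\mu\,(\epsilon\|e\|+a). \tag{9}$$
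Let $\Pi_{ij}$ be the Euclidean projection onto $\mathcal C_i(jT)$. On $[jT,(j+1)T)$, for $j=0,1,\dots$, the adaptation law is
$$\dot{\hat\Theta}_i=-\operatorname{sgn}(\lambda_i)\,\omega_e\,e^TPb_i-\kappa\big(\hat\Theta_i-\Pi_{ij}\hat\Theta_i\big). \tag{10}$$
The memory term vanishes on $[0,T)$. If $\delta=0$ and $\sigma(jT)>0$, it equals $-\kappa\tilde\Theta_i$.

From (3) and (9),
$$K_r^T(\rho-r-K_ee)=\tilde\Theta^T\omega_e+hw+d, \tag{11}$$
$$\dot e=A_re+B_r(\rho-r)=A_ee+B\Lambda\big(\tilde\Theta^T\omega_e+hw+d\big). \tag{12}$$

Let $\underline p$ and $\bar p$ be the smallest and largest among the eigenvalues of $P$ and the numbers $|\lambda_i|$. Set
$$\alpha_0=\sqrt{\bar p/\underline p},\qquad \beta=\sum_i|\lambda_i|\sqrt{b_i^TPb_i/\underline p},\qquad \alpha=\alpha_0\,\mathrm e^{\epsilon\beta L}.$$
These constants do not depend on the reference signal, the initial error or the excitation level.

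**Proposition 1.** *Let Assumption 1 hold, and allow any measurable $w$ with $|w|_\infty\le1$. The closed loop has a unique solution on $[0,\infty)$, and for $t\ge t'\ge0$,*
$$\|\chi(t)\|\le\alpha\Big(\|\chi(t')\|+\beta La+\beta\int_{t'}^t|d|_\infty\Big). \tag{13}$$
*If $\tau$ is a positive multiple of $T$ and $\sigma(\tau)>0$, then for all $t\ge0$,*
$$\|\chi(t)\|\le\alpha\,\mathrm e^{-\kappa(t-\tau)^+}\big(\|\chi(0)\|+\beta La\big)+\alpha\delta\Big(\beta\big(\tau+\tfrac1\kappa\big)+\frac{2\sqrt{mL}}{\sigma(\tau)}\Big). \tag{14}$$

*Proof.* On each period, the right-hand sides of (10) and (12) are measurable in $t$ and locally Lipschitz in $\chi$, uniformly in $t$. This gives local existence and uniqueness. Let
$$V=e^TPe+\sum_i|\lambda_i|\|\tilde\Theta_i\|^2,\qquad N=\sqrt{V/\underline p},$$
so that $\|\chi\|\le N\le\alpha_0\|\chi\|$. The gradient term in (10) cancels the cross term from (12). Using (6) and the Cauchy–Schwarz inequality,
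$$\dot V\le-2\kappa e^TPe+2\underline pN\beta\,(h+|d|_\infty)-2\kappa\sum_i|\lambda_i|\,\tilde\Theta_i^T(\hat\Theta_i-\Pi_{ij}\hat\Theta_i). \tag{15}$$
Each term of the last sum is nonnegative, because $\Theta_i\in\mathcal C_i(jT)$. Therefore, a.e.,
$$\dot N\le\epsilon\beta\mu N+\beta(a\mu+|d|_\infty).$$
This also holds a.e. on $\{N=0\}$, where $\dot N=0$ a.e. Gronwall's inequality and (7) give (13), which excludes finite escape.

For $t\ge\tau$, put $\varrho=2\delta\sqrt L/\sigma(\tau)$. By (8),
$$\tilde\Theta_i^T(\hat\Theta_i-\Pi_{ij}\hat\Theta_i)\ge\|\tilde\Theta_i\|^2-\varrho\|\tilde\Theta_i\| .$$
Moreover, $\sum_i|\lambda_i|\|\tilde\Theta_i\|\le\underline p\sqrt m\,\alpha_0N$. Thus (15) yields
$$\dot N\le(\epsilon\beta\mu-\kappa)N+\beta(a\mu+\delta)+\kappa\sqrt m\,\alpha_0\varrho,\qquad t\ge\tau .$$
Use the first differential inequality before $\tau$ and the second after it. The transition factor from $t'$ to $t$ is at most
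$$\mathrm e^{\epsilon\beta L}\,\mathrm e^{-\kappa[(t-\tau)^+-(t'-\tau)^+]}.$$
Integrating the three forcing terms against this factor, with (7) and $\tau\ge T$, proves (14). ∎

### 4.3 Generation of Finite Excitation

The first lemma shows that a smaller disturbance cannot smooth out the dither. The second shows that a rough input forces the state to leave the zero set of every nonflat function.

**Lemma 1.** *Let $w$ be a dither, let $h>0$ be bounded and continuous on an open interval $J$, and let $|d|_\infty\le h/2$ a.e. Then $hw+d$ is rough on $J$.*

*Proof.* Suppose that $g_0+g^T(hw+d)=0$ a.e. near a time $t_1$, with $g_0,g$ continuous and $g(t_1)\neq0$. Choose $w^0\in\{-1,1\}^m$ with $g(t_1)^Tw^0=\|g(t_1)\|_1$. Approach $t_1$ through times at which $w=w^0$ and both a.e. relations hold. This gives
$$-g_0(t_1)\ge\tfrac12h(t_1)\|g(t_1)\|_1>0.$$
The same argument with $-w^0$ gives $g_0(t_1)>0$, a contradiction. ∎

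**Lemma 2.** *Let $\xi$ be absolutely continuous on an open interval $J$, with $\dot\xi=A_r\xi+B_rv$ and $v$ bounded and measurable. Suppose that*
$$H(t,\xi(t))+c_0^Tv(t)=0\quad\text{a.e. on }J,$$
*where $H$ is smooth on $J\times\mathbb R^n$ and $c_0\in\mathbb R^m$. Assume that $c_0\ne0$, or that $H(t_1,\cdot)$ is not flat at $\xi(t_1)$ for some $t_1\in J$. Then $v$ is not rough. If $m=1$, then $v$ agrees a.e. with a smooth function on some open subinterval.*

*Proof.* It suffices to find smooth functions $g_0,g$ of $(t,\xi)$ and a subinterval on which
$$g(t,\xi(t))\ne0,\qquad g_0(t,\xi(t))+g(t,\xi(t))^Tv(t)=0\ \text{ a.e.} \tag{16}$$
This shows that $v$ is not rough. For $m=1$ it also gives $v=-g_0/g$, so $\xi$ solves a smooth differential equation and both $\xi$ and $v$ are smooth.

If $c_0\ne0$, take $g_0=H$ and $g=c_0$. Now let $c_0=0$, and suppose that no relation (16) exists. Let $\mathcal I$ be the space of smooth functions on $J\times\mathbb R^n$ that vanish on the graph of $\xi$. Then $H\in\mathcal I$. Define
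$$X=\partial_t+(A_r\xi)^T\nabla_\xi,\qquad Y_z=z^T\nabla_\xi\quad(z\in\mathbb R^n),$$
and let $z_1,\dots,z_m$ be the columns of $B_r$.

For $G\in\mathcal I$, differentiation along the graph gives $XG+\sum_iv_iY_{z_i}G=0$ a.e. If some $Y_{z_i}G$ were nonzero at a point of the graph, this would be a relation (16). Hence all $Y_{z_i}G$ lie in $\mathcal I$, and then so does $XG$.

Thus $\mathcal I$ is invariant under $X$ and the $Y_{z_i}$. Since $Y_zX-XY_z=Y_{A_rz}$ and $(A_r,B_r)$ is controllable, it is invariant under every $Y_z$. All $\xi$-derivatives of $H$ therefore vanish on the graph, contrary to the hypothesis. ∎

**Proposition 2.** *Let Assumptions 1–3 hold. Fix the reference, the design data $\kappa,T,w,\epsilon,K_e,P$, a compact set $\mathcal K$ of admissible gains, and $R>0$. There are $\gamma,\eta>0$ such that*
$$\sigma(T)\ge\gamma\,a^{\nu(T)}\quad(\text{if }a>0),\qquad\qquad \sigma(T)\ge\gamma\max_{[0,T]}\|e\|^{\bar\nu}, \tag{17}$$
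*whenever $\Theta\in\mathcal K$, $\|\chi(0)\|\le R$ and $0\le2\delta\le a\le R$. Both bounds remain valid if $w$ is replaced by any measurable $w'$ with $|w'|_\infty\le1$ and $\int_0^T\|w'-w\|\le\eta$.*

*Proof.* Suppose not. Then there is a sequence of closed-loop solutions, labelled by $k$, that violate the same inequality in (17) with $\gamma_k,\eta_k\to0$. In particular, $w_k\to w$ in $L^1(0,T)$. By (13), the errors $\chi_k$ are uniformly bounded on $[0,T]$.

We pass to subsequences without relabelling. Since $\mu=1$ on $[0,T]$, there are unit vectors $c_k\to c$ with $\|c_k^T\psi_k\|_{L^2(0,T)}=\sigma_k(T)$. We may also assume that $K_{r,k}\to K_r$, which is invertible by compactness of $\mathcal K$.

*Step 1: localization.* If the first inequality fails, put $l=\nu(T)$. Let $I\subset(0,T)$ be a small open interval around a continuity point $t$ of $r$ with $|c|_{l,t}>0$.

If the second fails, put $l=\bar\nu$. Let $I$ be one of the finitely many maximal open intervals of continuity of $r$ in $(0,T)$, chosen so that its closure contains a maximizer of $\|e_k\|$ for all $k$ in a subsequence.

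In both cases $r$ is uniformly continuous on $I$, and the numbers $s_k=a_k+\sup_I\|e_k\|$ are positive and bounded. By continuity in the first case and by (5) in the second, there is $\gamma_0>0$ such that, for large $k$,
$$\|c_k^T\psi_k\|_{L^2(I)}=o(s_k^l),\qquad |c_k|_{l,t}\ge\gamma_0\quad(t\in I). \tag{18}$$
Since $\varphi_k=\dot\psi_k+\psi_k$, it follows that
$$s_k^{-l}\,c_k^T\varphi_k\to0\quad\text{as distributions on }I. \tag{19}$$

*Step 2: rescaling.* Fix $t_0\in I$ and put
$$\xi_k=\frac{e_k}{s_k},\qquad v_k=\frac{\rho_k-r}{s_k},\qquad Z_k=\frac{\tilde\Theta_k-\tilde\Theta_k(t_0)}{s_k}.$$
Since $\phi$ is smooth, $\omega_e-\omega_r=E(x_r,e)e$ for a continuous matrix function $E$. Equations (11) and (12) become
$$\dot\xi_k=A_r\xi_k+B_rv_k,\qquad K_{r,k}^T(v_k-K_e\xi_k)=F_k+\Big(\epsilon\|\xi_k\|+\frac{a_k}{s_k}\Big)w_k+\frac{d_k}{s_k}, \tag{20}$$
where
$$F_k=F_k^0+Z_k^T\omega_r+\tilde\Theta_k^TE(x_r,e_k)\xi_k,\qquad F_k^0=s_k^{-1}\tilde\Theta_k(t_0)^T\omega_r .$$

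On $I$ we have $\|\xi_k\|\le1$, and the memory term is absent. Thus (10) shows that $\dot Z_k$ is uniformly bounded. Every term on the right of the second equation in (20) is then uniformly bounded, except possibly $F_k^0$.

The first equation in (20) bounds $\int_{t_0}^tv_k$, because $B_r$ has rank $m$. It follows that $\int_{t_0}^tF_k^0$ is uniformly bounded. The functions $F_k^0$ lie in one finite-dimensional space of uniformly continuous functions, on which $F\mapsto\sup_{t\in I}\|\int_{t_0}^tF\|$ is a norm. Hence $F_k^0$ is uniformly bounded, and so is $v_k$.

The functions $\xi_k$, $Z_k$ and $\tilde\Theta_k$ are now bounded and have a common Lipschitz constant. By the Arzelà–Ascoli theorem and finite dimensionality, we may assume that they and $F_k^0$ converge uniformly. We may also assume that $s_k\to s$, $a_k/s_k\to\bar a$, and $d_k/s_k\to\bar d$ weak-$*$ in $L^\infty(I)$, where $|\bar d|_\infty\le\bar a/2$.

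Consequently $\xi_k\to\xi$ and $F_k\to F$ uniformly, with $F$ continuous, and $v_k\to v$ weak-$*$. The limits satisfy
$$\dot\xi=A_r\xi+B_rv,\qquad K_r^T(v-K_e\xi)=F+(\epsilon\|\xi\|+\bar a)w+\bar d .$$
Since $\bar a+\sup_I\|\xi\|=1$, the amplitude $\epsilon\|\xi\|+\bar a$ is positive on some open interval $J\subset I$. By Lemma 1, $v$ is rough on $J$.

*Step 3: the case $s>0$.* The states converge uniformly to $x=x_r+s\xi$, and $\rho_k$ converges weak-$*$ to $\rho=r+sv$. The limits satisfy $\dot x=A_rx+B_r\rho$, and (19) gives
$$f_c(x,0)+c_\rho^T\rho=0\quad\text{a.e. on }J .$$
Either $c_\rho\ne0$, or $f_c(\cdot,0)$ is nowhere flat by Assumption 2. Since $\rho$ is rough, this contradicts Lemma 2.

*Step 4: the case $s=0$.* Now (19) gives $f_c(x_r,0)+c_\rho^Tr=0$ on $J$. After shrinking $J$, we may assume that $r$ is smooth there. For $m=1$ this follows from Lemma 2 applied to $(x_r,r)$, and for $m>1$ from Assumption 3. Thus $z_r$ is smooth on $J$.

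Taylor's formula gives, uniformly a.e. on $J$,
$$c_k^T\varphi_k=\sum_{|\iota|\le l}\frac{s_k^{|\iota|}}{\iota!}\,\partial^\iota f_{c_k}(z_r)\,(\xi_k,v_k)^\iota+O(s_k^{l+1}). \tag{21}$$
Let
$$S_k=\max_{|\iota|\le l}\ \sup_J\ s_k^{|\iota|}\,|\partial^\iota f_{c_k}(z_r)| .$$
By (18), $S_k\ge\gamma_0s_k^l$ for large $k$. Divide (21) by $S_k$. The remainder tends to zero uniformly, and the left side tends to zero as a distribution by (19).

The coefficients $s_k^{|\iota|}\partial^\iota f_{c_k}(z_r)/S_k$ lie in fixed finite-dimensional spaces of bounded smooth functions on $J$. The largest of their supremum norms is $1$. Along a subsequence they therefore converge uniformly to smooth functions that are not all zero.

Each $f_{c_k}$ is affine in $\rho$ with a constant coefficient. Hence $v_k$ enters the sum only linearly, and we may pass to the weak-$*$ limit:
$$H(t,\xi(t))+c_0^Tv(t)=0\quad\text{a.e. on }J .$$
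Here $H$ is a polynomial in $\xi$ with smooth coefficients, $c_0$ is constant, and $(H,c_0)\ne0$. A nonzero polynomial is nowhere flat, so Lemma 2 contradicts the roughness of $v$. ∎

### 4.4 Exponential Convergence and Robustness

**Theorem 1.** *Let Assumption 1 hold with $\delta=0$, and apply (9) and (10) with $a=0$. For every initial error, the closed loop has the following properties.*

1. *All signals are bounded, and $\|\chi(t)\|\le\alpha\|\chi(t')\|$ for $t\ge t'\ge0$. If $\varphi$ is FE on $[0,t_q]$, then*
$$\|\chi(t)\|\le\alpha\,\mathrm e^{-\kappa(t-t_q-T)^+}\|\chi(0)\|,\qquad t\ge0.$$
2. *If Assumption 2 holds and $t_*<\infty$, then $\varphi$ is FE on $[0,t]$ for every $t>t_*$, and*
$$\|\chi(t)\|\le\alpha\,\mathrm e^{-\kappa(t-t_*-T)^+}\|\chi(0)\|,\qquad t\ge0. \tag{22}$$
3. *There is $T_r<\infty$, depending only on $\omega_r$, such that $t_*\le T_r$ whenever $\chi(0)\notin\mathcal N$. If $\chi(0)\in\mathcal N$, then $e\equiv0$.*

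*Proof.* The first bound in part 1 is (13). It bounds the state, the input and the filters. The stored integrals are bounded because $\mu$ is integrable. The second bound is (14), with $\tau$ the first positive multiple of $T$ that is at least $t_q$.

For part 2, suppose first that $e=0$ on $[0,t]$. Then $h=0$ and $\varphi=\omega_e=\omega_r$ a.e. there, and the gradient term vanishes. If $\hat\Theta$ is constant on $[0,jT]$ with $jT\le t$, then $y=\hat\Theta(0)^T\psi$ on that interval, so $\hat\Theta_i(0)\in\mathcal C_i(jT)$. By (10), $\hat\Theta$ stays constant until $\min\{t,(j+1)T\}$. By induction it is constant on $[0,t]$. Equation (11) now gives $\tilde\Theta(0)^T\omega_r=0$ a.e. on $[0,t]$, so $t\le t_*$.

Consequently, for each $t>t_*$ there is an open interval $J\subset(0,t)$ on which $e\ne0$ and $r$ is continuous. By (11) and Lemma 1, $\rho$ is rough on $J$. Lemma 2 and Assumption 2 then exclude the identity $f_c(x,0)+c_\rho^T\rho=0$ for every $c\neq0$. Thus $\varphi$ is FE on $[0,t]$. Letting $t_q\downarrow t_*$ in part 1 proves (22).

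For part 3, the subspaces $\{c:c^T\omega_r=0\text{ a.e. on }[0,t]\}$ decrease with $t$. They are therefore constant for $t\ge T_r$, for some finite $T_r$. Hence $t_*>T_r$ implies $t_*=\infty$. In that case the constant error $\chi\equiv\chi(0)$ solves (10) and (12), since each $\hat\Theta_i(0)$ fits the data exactly. Uniqueness gives $e\equiv0$. ∎

**Remark 1.** Take $m=1$, $K_e=0$, and the matrix $P$ of Patel and Maity, which solves $A_r^TP+PA_r=-Q$. Then (6) allows $\kappa=\lambda_{\min}(Q)/(2\lambda_{\max}(P))$, which is at least their rate. Their overshoot constant is $\alpha_0$, and $\alpha\,\mathrm e^{\kappa T}\to\alpha_0$ as $\epsilon,T\to0$. Removing the FE hypothesis therefore costs an arbitrarily small increase in the overshoot constant.

**Theorem 2.** *Let Assumptions 1–3 hold and put $\nu=\nu(T)$. Fix the reference, the design data $\kappa,T,w,\epsilon,K_e,P$, a compact set $\mathcal K$ of admissible gains, and $R\ge2$. There is a constant $C$ such that the following hold for all $\Theta\in\mathcal K$, $\|\chi(0)\|\le R$, $|d|_\infty\le\delta$ and $t\ge0$.*

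1. *If $0<a\le R$ and $0\le\delta\le a/2$, then*
$$\|\chi(t)\|\le\alpha\,\mathrm e^{-\kappa(t-T)^+}\big(\|\chi(0)\|+\beta La\big)+C\,\frac{\delta}{a^\nu}. \tag{23}$$
2. *If $0<\delta\le1$ and $a=2\delta^{1/(\nu+1)}$, then*
$$\|\chi(t)\|\le\alpha\,\mathrm e^{-\kappa(t-T)^+}\|\chi(0)\|+C\,\delta^{1/(\nu+1)}. \tag{24}$$

*Proof.* Apply (14) with $\tau=T$ and insert the first bound in (17). The last term of (14) is at most
$$\alpha\Big(\beta LR^\nu+\frac{2\sqrt{mL}}{\gamma}\Big)\frac{\delta}{a^\nu}.$$
The constants $\alpha$ and $\beta$ are bounded on $\mathcal K$, which proves (23). The amplitude in part 2 satisfies $2\delta\le a\le2$. Substituting it into (23) and enlarging $C$ proves (24). ∎

**Remark 2.** A dither switches infinitely often in every interval. Under Assumptions 1–3, this is unnecessary once the reference, $\mathcal K$ and $R$ are fixed. By Propositions 1 and 2, a sufficiently long truncation of (1), or a close smooth approximation bounded by one, still gives Theorem 2. It also gives (22) when $t_*<T$. The required accuracy $\eta$ does not deteriorate as $a$, $\delta$ or $\|\chi(0)\|$ tends to zero.

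**Remark 3.** The constants $\gamma$, $\eta$ and $C$ come from compactness and are not explicit. The level $\sigma(T)$ that is actually attained can be computed online and inserted into (14).

### 4.5 Limits That Apply to Every Controller

In this subsection, a *controller* is any deterministic causal rule that produces $u$ and $\hat\Theta$ from $\hat\Theta(0)$ and the measured state, with unique closed-loop solutions. It may know $\delta$ and the whole reference in advance.

**Theorem 3.** *Let Assumption 1 hold.*

1. *Let $d=0$. Suppose that, for every admissible plant, a controller keeps $\chi\equiv0$ when $\chi(0)=0$. If $\hat\Theta(0)$ is admissible, then $\chi(t)=\chi(0)$ on $[0,t_*)$.*
2. *Let Assumption 2 hold, put $\nu=\nu_\infty$, and suppose that $m=1$ or $\nu\ne1$. For each admissible $\Theta^0$ there are $M,\zeta_0>0$ with the following property. Start any controller from $e(0)=0$ and $\hat\Theta(0)=\Theta^0$. Suppose that on the plant $\Theta^0$, with $d=0$, it satisfies*
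$$\|e(t)\|+\|u(t)-(\Theta^0)^T\omega_r(t)\|\le a\qquad(t\ge0) \tag{25}$$
*for some $a\in(0,1]$. Then, for some admissible $\Theta$ with $\|\Theta-\Theta^0\|\le\zeta_0$ and some $|d|_\infty\le\delta$,*
$$\limsup_{t\to\infty}\|\tilde\Theta(t)\|\ge\min\Big\{\zeta_0,\ \frac{\delta}{Ma^\nu}\Big\}. \tag{26}$$
*If $\nu\ne1$, the input term can be omitted from (25).*

*Proof.* In part 1 we may assume that $t_*>0$, so $e(0)=0$. On the plant whose ideal gain is $\hat\Theta(0)$, the controller produces $x=x_r$ and $\hat\Theta\equiv\hat\Theta(0)$. By (3), its input is $u=\hat\Theta(0)^T\omega_r$ a.e. This equals $\Theta^T\omega_r$ a.e. on $[0,t_*)$. The same signals therefore solve the closed loop with the true plant on that interval.

For part 2, suppose first that $\nu\ge1$. For each $T$, the vectors $c$ with $|c|_{\nu-1,t}=0$ at all continuity points in $(0,T)$ form a nonzero subspace. These subspaces decrease with $T$, so they contain a common unit vector $c$. If $\nu\ge2$, then necessarily $c_\rho=0$. If $\nu=0$, choose any unit vector $c$ with $c_\rho=0$.

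Let $\Theta^\pm$ be obtained by adding $\pm\zeta c$ to the first column of $\Theta^0$. Since $c_\rho=0$ or $m=1$, there is $\zeta_0>0$ such that both gains are admissible for $0\le\zeta\le\zeta_0$.

Consider the solution described in (25). By (3), it satisfies $\|(x,\rho)-z_r\|\le M_1a$, where $M_1$ does not depend on the controller or on $a$. Taylor's formula gives
$$|c^T\varphi|\le Ma^\nu\quad\text{a.e.}$$
When $c_\rho=0$, this uses only $\|e\|\le a$.

Take $\zeta=\min\{\zeta_0,\delta/(Ma^\nu)\}$. Let $d^\pm$ have first entry $\pm\zeta c^T\varphi$ and all other entries zero. Then
$$|d^\pm|_\infty\le\delta,\qquad u+d^\pm=(\Theta^\pm)^T\varphi .$$
By (3), the same $x$, $u$ and $\hat\Theta$ solve the closed loop for both pairs $(\Theta^\pm,d^\pm)$. Since $\|\Theta^+-\Theta^-\|=2\zeta$, one of the two satisfies (26). ∎

**Remark 4.** By (9) and (13), the proposed controller satisfies (25) with a constant multiple of its amplitude $a$. Suppose that $\nu(T)=\nu_\infty$ and that part 2 of Theorem 3 applies. Then (23) and (26) agree up to constant factors for small $a$ and small $\delta/a^\nu$. In particular, no controller can make both the deviation in (25) and the worst-case residual gain error $o(\delta^{1/(\nu+1)})$. For $\nu\ne1$, the exponent in (24) cannot be increased even with arbitrarily large inputs.

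## 5. Illustrative Examples

The following cases are computed in closed form; no simulation is reported. They use the plant of Patel and Maity (2025):
$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad A_r=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad B=B_r=\begin{bmatrix}0\\1\end{bmatrix},\quad \Lambda=2,\quad\theta=-0.1,\quad\phi=x_2^2 .$$
Assumptions 1–3 hold. Even with $K_e=0$, every $\kappa<1$ is available, whereas their theorem certifies $\kappa=0.25$ with $Q$ equal to the identity. In each case below, $\nu(T)$ is the same for all $T>0$.

*Step command.* Let $r\equiv2$ and $x_r(0)=0$. The entries of $\omega_r$ are $2-2(1+t)\mathrm e^{-t}$, $2t\mathrm e^{-t}$, $2$ and $-4t^2\mathrm e^{-2t}$. They are linearly independent on every interval. Thus $\nu=0$, and (22) holds with $t_*=0$ for every nonzero initial error. The disturbance term in (24) is of order $\delta$.

*Free decay.* Let $r\equiv0$ and $x_r(0)=(0,1)$, so that $x_r=(t\mathrm e^{-t},(1-t)\mathrm e^{-t})$. The only combinations that vanish along the reference are the multiples of $\rho$. Thus $\nu=1$, and the disturbance term is of order $\delta^{1/2}$.

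*Regulation.* Let $r\equiv0$ and $x_r\equiv0$. The function $x_2^2$ vanishes to second order along the reference, so $\nu=2$. The disturbance term is of order $\delta^{1/3}$, which is optimal by Theorem 3.

The last case also shows that the earlier FE hypothesis can fail with a nonzero tracking error. Take $d=0$, $x(0)=(1,-1)$ and $\tilde\Theta(0)=(1,1,0,0)^T$. With $Q$ equal to the identity, the controller of Patel and Maity has $PB=(1/2,1/2)^T$. Its closed-loop solution is $x=\mathrm e^{-t}(1,-1)$ with constant gains, because $x_1+x_2\equiv0$ annihilates both the gain mismatch and the gradient term. The regressor is never FE, and the gain error never decreases. For the proposed controller, $t_*=0$ and the whole error decays according to (22).

## 6. Conclusion

For matched plants with known control signs and nowhere-flat regressors, the controller can supply the finite excitation that combined adaptive control requires. Without disturbances, the only exceptional initial errors are those that already give perfect tracking. With matched disturbances, and under the conditions of Theorems 2 and 3, the excitation order of the reference determines the trade-off between probing and accuracy. Explicit constants in Proposition 2, a disturbance constant independent of the initial error, and measurement noise are not addressed here.
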